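# Multi-Task Dirty Models: Splitting the Cost of Feature Selection, and Why One Convex Program Cannot Do It

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse + group-sparse ("dirty") models let related regression tasks share part of their support. Known guarantees for them either ask each task for as many observations as it would need alone, or depend on the magnitudes of the coefficients. We ask whether tasks can split the $\log p$ observations needed to locate a feature, however unbalanced the coefficients are. For convex regularizers they cannot: in the worst case, a task with $s$ features needs $(2-o(1))s\log(p/s)$ observations of its own, whatever data the other tasks have. For a multi-stage dirty model they can. It recovers the exact support once every set of tasks has $(2+\varepsilon)\log p$ observations for each feature that only it uses, plus terms free of $p$. With $m$ tasks, this divides the sample size required by Yang & Lozano (2017) by a factor of order $m$. Correlated designs change only the constants and need no incoherence. For $p$ large, no procedure can improve the leading term by more than a doubly logarithmic factor.

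## 1. Introduction

In sparse regression with $p$ candidate features, estimating a coefficient takes about one observation, while locating its feature takes about $2\log p$ (Wainwright, 2009). Multi-task learning promises to reduce the second cost, since a feature used by several tasks has to be located only once. Dirty models express partial sharing by writing the coefficient matrix as a sparse matrix plus a row-sparse one (Jalali et al., 2010).

Yang & Lozano (2017) showed that these models need no incoherence between the two components. They also argued that non-convex penalties recover the support from fewer observations than convex ones. With $m$ tasks, $s$ sparse entries in total and $s_{\mathcal G}$ shared rows, their Theorem 2 and Corollary 4 ask for

$$n\gtrsim s\log(pm)+s_{\mathcal G}(m+\log p)\tag{1}$$

observations *in each task*. Every task is thus charged for the whole model. The greedy dirty model of Jalali & Sanghavi (2012) needs $\log(pm)$ observations for each feature of each task, which is the cost of not sharing at all. Other analyses assume restricted eigenvalue or incoherence conditions that already apply to each task alone (Lounici et al., 2009; Gong et al., 2012).

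Savings in sample size are known in special situations. For two tasks with $s$ features each and overlap fraction $\alpha$, Jalali et al. (2010) obtain the threshold $(2-\alpha)s\log p$ when shared coefficients have nearly equal magnitudes. The thresholds of block norms also depend on the magnitudes (Obozinski et al., 2011; Negahban & Wainwright, 2011; Wang et al., 2013). Further results assume random coefficients (Baron et al., 2009; Haghighatshoar, 2014; Wang & Honorio, 2021) or search over all supports (Baron et al., 2009; Park et al., 2017). This leaves the following question.

*Can tasks split the cost of locating their common features, efficiently and however unbalanced the coefficients are? Can a convex regularizer do it?*

We answer both parts. No convex regularizer saves any task anything in the worst case, not even a constant factor (Theorem 2). A short sequence of convex programs succeeds as soon as, for every set $K$ of tasks,

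$$\sum_{k\in K}n_k\ \ge\ (2+\varepsilon)\,\#\{\text{features used only by tasks in }K\}\,\log p+(\text{terms free of }p)\tag{2}$$

(Theorem 3). Condition (2) has the form of the rate region of Slepian & Wolf (1973), an analogy introduced to sparse recovery by Baron et al. (2009). Its corners correspond to solving the tasks one at a time and passing on the support, as in Vaswani & Lu (2010). The difficulty lies elsewhere in the region, where no task can be solved first.

The main tool is an error bound for the convex dirty norm that holds at *every* sample size (Theorem 1). It shows that one convex program, although it cannot solve all tasks, always solves most of them.

Section 2 defines the estimators, and Section 3 explains why the usual analysis does not apply. Section 4 presents the replacement. Sections 5 and 6 treat convex and multi-stage models, and Section 7 gives lower bounds for arbitrary procedures. Proofs are in the Appendix.

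## 2. Multi-Task Dirty Models: Setup and Formulations

For $k\in[m]$ we observe

$$y_k=X_k\theta_k^*+\sigma_k\epsilon_k\in\mathbb R^{n_k}.$$

The rows of $X_k$ are $N(0,\Sigma_k)$, the noise $\epsilon_k$ is standard Gaussian, all of these are independent, and $\sigma_k\ge0$. The covariances are unknown and satisfy $\kappa^{-1}I\preceq\Sigma_k\preceq I$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|v\|_k^2=v^\top\Sigma_kv$.

The matrix $\Theta^*\in\mathbb R^{p\times m}$ has columns $\theta_k^*$ and support $S\subseteq[p]\times[m]$. For a set $T$ of entries, $T_k$ is its set of features in task $k$, and $t_j(T)$ is its number of entries in row $j$. We use the following notation:

- $m_j=t_j(S)$ is the number of tasks that use feature $j$.
- $J^*=\{j:m_j>0\}$ is the set of active features.
- $\bar s=|S|/m$ is the average support size.
- For $K\subseteq[m]$, $n(K)=\sum_{k\in K}n_k$.
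- $N(K)$ is the number of active features used by no task outside $K$.

### 2.1. Dirty models with convex regularizers

Let $\Psi$ be a non-decreasing submodular function on subsets of $[p]\times K$ that vanishes only on the empty set. Following Obozinski & Bach (2012), define the norm

$$\|\Theta\|_\Psi=\max\{\langle U,\Theta\rangle:\ \|U_T\|_F^2\le\Psi(T)\text{ for all }T\}.$$

We study the program

$$\underset{\Theta}{\text{minimize}}\ \sum_{k\in K}|y_k-X_k\theta_k|+\|\Theta\|_\Psi.\tag{3}$$

The residual norms are not squared. This loss was introduced to adapt to unknown noise levels (Belloni et al., 2011; Gong et al., 2014; Liu et al., 2015). We use it because it limits the influence of each task on the others.

**The sparse + group-sparse norm.** Take $\Psi(T)=\sum_j\min\{\lambda_1^2t_j(T),\lambda_2^2\}$. The constraints then say that each entry of $U$ is at most $\lambda_1$ in absolute value and each row at most $\lambda_2$ in norm. By duality,

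$$\|\Theta\|_\Psi=\inf\{\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\beta\|_{1,2}:\ \boldsymbol\alpha+\boldsymbol\beta=\Theta\},\tag{4}$$

which is the dirty norm of Yang & Lozano (2017) with Euclidean groups.

### 2.2. Multi-stage dirty models

The norm (4) has two prices, one for an entry and one for a row. We allow every level of sharing. Fix $\delta\in(0,1)$ and charge a feature used by $t$ tasks

$$\psi(t)=\lambda_0^2\log(p/\delta)\,\mathbf 1\{t>0\}+\lambda^2\phi(t),\qquad \phi(t)=\sum_{i=1}^t\Big(2+\log\frac mi\Big).$$

The first term pays for naming the feature and the second for naming its tasks. The function $\psi$ is concave and increasing on $\{0,\dots,m\}$.

Assume that positive bounds $\bar\sigma_k\ge\sigma_k$ are known. Each task holds $\lceil24\log(2m/\delta)\rceil$ further observations for validation. For constants $B$ and $\Gamma$, put

$$L=\log(2pm/\delta),\qquad\mu_k=6\bar\sigma_k\sqrt{L/n_k},\qquad\tau_k=\Gamma\bar\sigma_k\sqrt{L/n_k}.$$

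Start from $K=[m]$ and counts $b_j=0$. Repeat the following round until $K$ is empty, at most $m$ times.

1. **Fit.** Let $\widehat\Theta$ be the minimizer of least Frobenius norm of (3) with
$$\Psi_K(T)=\sum_j\big[\psi(b_j+t_j(T))-\psi(b_j)\big].$$
2. **Test.** Task $k\in K$ passes if $\widehat\theta_k$ has mean squared validation error at most $B^2\bar\sigma_k^2/2$.
3. **Retire.** For each task that passes, set $A=\{j:|\widehat\theta_{jk}|>\tau_k\}$. Then, $\lceil\log_2p\rceil+1$ times, solve
$$\widetilde\theta\in\arg\min_\theta\ \frac1{2n_k}|y_k-X_k\theta|^2+\mu_k\|\theta_{A^c}\|_1\tag{5}$$
and reset $A=\{j:|\widetilde\theta_j|>\tau_k\}$. Output least squares on $A$, add one to $b_j$ for each $j\in A$, and remove $k$ from $K$.

The constraints defining $\|\cdot\|_{\Psi_K}$ bound the sums of the largest squared entries in each row. Each fit is therefore a second-order cone program of polynomial size.

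Revising a convex penalty in stages is a standard way to handle a concave one (Gong et al., 2012). Step 3 is the method of Zhang (2013), and held-out observations were used to certify sparse recovery by Ward (2009). We do not claim that the procedure minimizes a fixed non-convex objective.

## 3. Restricted Strong Convexity: standard in prior work, yet an obstacle to sharing

The usual analysis confines the error $\widehat\Theta-\Theta^*$ to a cone and assumes that the loss is curved on that cone. The cone contains errors supported on a single task, and along such an error only that task's data matter. The assumption therefore implies a restricted eigenvalue condition for each task alone. For Gaussian designs this takes $n_k\gtrsim|S_k|\log(p/|S_k|)$. Tolerance terms relax the assumption, but they come with a side constraint that bounds the size of $\Theta^*$.

We want to work with $n_k$ of order $|S_k|$. A task may then have sparse alternatives that fit its data almost perfectly. If its coefficients are large, its error dominates any inequality that adds up raw errors, and nothing is learned about the other tasks.

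## 4. The key strategy: Rescaling each task's error and adding up the distortions

For $A\subseteq[p]$, let $Z_k(A)=[X_{k,A}\Sigma_{k,AA}^{-1/2},\ \epsilon_k]$. This is a standard Gaussian matrix with $|A|+1$ columns. Define its distortion by

$$d_k(A)=\sup_{|\xi|=1}\big|\,|Z_k(A)\xi|-\sqrt{n_k}\,\big|.$$

A restricted isometry assumption would ask that $d_k(T_k)\ll\sqrt{n_k}$ for each $k$. We control only the sum over tasks, by the coding length of $T$ in the sense of Huang et al. (2011). This requires no condition on the sample sizes.

**Lemma 1.** *Fix $K$, and let $c$ satisfy $\sum_{T\subseteq[p]\times K}e^{|T|/4-c(T)}\le Q$. With probability at least $1-\delta$, for all $T$,*

$$\sum_{k\in K}d_k(T_k)^2\le8c(T)+8\log(4^{|K|}Q/\delta).$$

We also measure each task's error on its own scale. With $\Delta_k=\widehat\theta_k-\theta_k^*$ and $0/0=0$, let

$$\mathcal E=\sum_{k\in K}n_k\,\frac{\|\Delta_k\|_k^2}{\|\Delta_k\|_k^2+\sigma_k^2}.$$

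**Proposition 1.** *Suppose that $\sum_{k\in K}d_k(T_k)^2\le\eta^2\Psi(T)+b$ for all $T$, where $0\le\eta\le1/28$. Let $S^K=S\cap([p]\times K)$. Then every minimizer of (3) satisfies*

$$\sqrt{\mathcal E}\le(1+42\eta)\sqrt{\kappa\,\Psi(S^K)}+14\sqrt b.$$

Like the surrogate components of Yang & Lozano (2017), the proof rests on agreement of signs. A subgradient of $\|\cdot\|_\Psi$ agrees in sign with $\widehat\Theta$ in every entry. False entries therefore contribute with a favorable sign to the optimality condition, even after each task's error is multiplied by its own positive factor.

**Illustrative example.** Suppose that there is no noise and that task 1 has coefficients a million times larger than the rest. Each task that is not recovered exactly contributes $n_k$ to $\mathcal E$, whatever the size of its error. Proposition 1 thus counts the failures. Task 1 may be among them, but it can bring few others down with it.

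## 5. Statistical Guarantees of Models with Convex Regularizers

**Theorem 1.** *Consider (3) with $K=[m]$ and the dirty norm (4), where $\lambda_1\ge80\sqrt{1+\log(pm)}$ and $\lambda_2\ge80\sqrt{m+\log p}$. Let $\Theta^*=\boldsymbol\alpha^*+\boldsymbol\beta^*$, where $\boldsymbol\alpha^*$ has $s$ nonzero entries and $\boldsymbol\beta^*$ has $s_{\mathcal G}$ nonzero rows. For any sample sizes, with probability at least $1-\delta$, every minimizer satisfies*

$$\mathcal E\le M:=C\big\{\kappa(\lambda_1^2s+\lambda_2^2s_{\mathcal G})+m+\log(1/\delta)\big\},$$

*where $C$ is a universal constant.*

**Corollary 1.** *Let $n_k=n$, $\sigma_k=\sigma$ and $\zeta\in(0,1)$. If $n\ge2M/(\zeta m)$, then on the same event all but $\zeta m$ tasks satisfy*

$$\|\Delta_k\|_k^2\le\frac{2\sigma^2M}{\zeta mn}.$$

**Remark.** If $n\ge2M$, which is condition (1), Theorem 1 gives $\sum_k\|\Delta_k\|_k^2\le2\sigma^2M/n$. This is the known rate, now without a side constraint. Corollary 1 shows that most tasks attain their share of this rate with $m$ times fewer observations.

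The exceptional tasks cannot be removed by a better norm, a better loss or better tuning.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ with the following property. Let $\Theta^0$ be any matrix whose first column has $s_1\ge1$ nonzero entries. Suppose that $\Sigma_1=I$, $p\ge C_\varepsilon s_1$ and*

$$n_1\le(2-\varepsilon)s_1\log(p/s_1).$$

*Let $f:\mathbb R^{p\times m}\to\mathbb R$ be convex with $f(\cdot,0,\dots,0)$ non-constant, and let $R>0$.*

*There is a matrix $\Theta^*$, obtained from $\Theta^0$ by permuting rows and replacing the nonzero entries of the first column by entries of larger magnitude, for which the following holds with probability at least $1-2(s_1/p)^{c_\varepsilon s_1}$. For every real-valued function $\mathcal L$, no minimizer of*

$$\mathcal L(X_1\theta_1,\dots,X_m\theta_m)+f(\Theta)$$

*lies within Frobenius distance $R$ of $\Theta^*$.*

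**Remark.** The loss $\mathcal L$ may depend on the data in any way, so a cross-validated multiplier on $f$ is covered. The other tasks may have the same support as task 1, no noise and unlimited data. Task 1 still needs as many observations as basis pursuit would need for it alone.

## 6. Statistical Guarantees of Multi-Stage Models

Define the local cost of task $k$, which does not involve $p$, by

$$\ell_k=\sum_{j\in S_k}\log\frac{em}{m_j}+\bar s+\log\frac{2m}\delta.$$

**Theorem 3.** *Fix $\varepsilon\in(0,1]$. There are constants $\lambda_0,\lambda,B,\Gamma,C_1,C_2$, depending only on $\kappa$ and $\varepsilon$, with the following property. Suppose that $|\theta_{jk}^*|\ge3\tau_k$ for all $(j,k)\in S$, and that*

$$n(K)\ge C_1N(K)\log(p/\delta)+C_2\sum_{k\in K}\ell_k\qquad\text{for every }K\subseteq[m].\tag{6}$$

*Then, with probability at least $1-7\delta$:*

1. *The procedure retires every task within $1+O(\varepsilon^{-1}\log(n([m])/\min_kn_k))$ rounds.*
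2. *Its output has support exactly $S$ and equals least squares on $S$.*
3. *The output for task $k$ has $\ell_\infty$ error at most $\sigma_k\sqrt{8\kappa\log(2|S|/\delta)/n_k}$.*

*If $\kappa=1$, that is, for standard Gaussian designs, one can take $C_1=2+\varepsilon$.*

There is no upper bound on the coefficients, and no incoherence condition on the designs or the components. Some lower bound on the coefficients is natural here, since a task with a negligible coefficient cannot help to locate a feature.

**Splitting the cost.** Divide each active feature among its tasks in any proportions $x_{jk}\ge0$ with $\sum_{k:\,j\in S_k}x_{jk}=1$. Then $N(K)\le\sum_{k\in K}\sum_{j\in S_k}x_{jk}$, so (6) holds whenever each task can pay for its own shares. The procedure does not need to know the division. Equal shares give the following.

**Corollary 2.** *Condition (6) holds if, for every $k$,*

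$$n_k\ge C_1\sum_{j\in S_k}\frac{\log(p/\delta)}{m_j}+C_2\ell_k.$$

**Sparse + group-sparse regression.** Suppose that each of $s_{\mathcal G}$ rows is used by at least half of the tasks, and that each task has $s_0$ further features. For fixed $\delta$, the orders of the per-task sample sizes compare as follows.

| Method | Observations per task |
|---|---|
| Yang & Lozano (2017) | $m\,s_0\log(pm)+s_{\mathcal G}(m+\log p)$ |
| Jalali & Sanghavi (2012) | $(s_0+s_{\mathcal G})\log(pm)$ |
| Any convex regularizer (Theorem 2) | at least $(s_0+s_{\mathcal G})\log\frac p{s_0+s_{\mathcal G}}$ |
| Corollary 2 | $s_0\log(pm)+s_{\mathcal G}\big(1+\frac{\log p}m\big)+\log m$ |

Once $m\gtrsim\log p$, a shared feature costs each task a constant number of observations.

**Two tasks.** Take standard Gaussian designs, supports of size $s$ and overlap fraction $\alpha$. As $p\to\infty$ with $\delta$ fixed, the leading terms of (6) are, up to a factor $1+\varepsilon$,

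$$n_1,n_2\ge2(1-\alpha)s\log p,\qquad n_1+n_2\ge2(2-\alpha)s\log p.$$

For $n_1=n_2$ this is the threshold of Jalali et al. (2010), without their assumption of matching magnitudes. By Theorem 2, no convex regularizer can drop that assumption when $\alpha>0$ and $s=p^{o(1)}$.

## 7. Limits for Arbitrary Procedures

Any finite error bound requires $n_k\ge|S_k|$, so we assume this. For a pattern $S'$, let $\Theta(S')$ equal $3\tau_k$ on the entries of $S'$ in task $k$ and zero elsewhere. In this section $n_k$ counts all observations of task $k$.

**Proposition 2.** *Let $\Sigma_k=I$ and $\sigma_k=\bar\sigma_k$ for all $k$.*

1. *If a procedure recovers the support of $\Theta(S')$ with probability at least $1/2$ for every row permutation $S'$ of $S$, then for every $K$,*
$$n(K)\ge\frac{N(K)\log(p/|J^*|)-\log4}{\log(1+9\Gamma^2L)}.$$
2. *If it does so for every $S'$ with the same row counts as $S$, then*
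$$n([m])\ge\frac{\sum_j\log\binom m{m_j}-\log4}{\log(1+9\Gamma^2L)}.$$

Suppose that $|J^*|\le p^{1-c}$ for a constant $c>0$ and that $p$ is large. Then the first term of (6) is necessary for every $K$, up to a factor of order $\log\log(pm/\delta)$. The second term is necessary in total over the tasks, up to the same factor and the summand $\log(2m/\delta)$.

We do not prove that the constant 2 is optimal among efficient procedures. However, when all tasks have the same coefficients, the problem is a single regression with $n([m])$ observations, and the leading term of (6) is the Lasso threshold. Bandeira et al. (2022) give evidence that this threshold is a computational barrier for very sparse signals.

## 8. Concluding Remarks

Tasks can divide the cost of locating a feature in any way they can afford, but no fixed convex penalty realizes this for all coefficient values. This gives a precise form to the claim that leaving convexity lowers the sample size of dirty models: the gain reaches order $\min(m,\log p)$, against every convex regularizer.

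Apart from the leading 2, our constants are large and have not been optimized, and we report no experiments. It remains open whether the validation step can be removed, and whether local minimizers of a fixed non-convex dirty penalty attain (6).

## Appendix: Proofs

We use three standard facts (Gordon, 1988; Davidson & Szarek, 2001). Let $Z$ be an $n\times r$ standard Gaussian matrix, let $g$ denote a standard Gaussian vector, and let $t\ge0$.

**(G1)** With probability at least $1-2e^{-t^2/2}$, we have $\sup_{|\xi|=1}\big||Z\xi|-\sqrt n\big|\le\sqrt r+t$.

**(G2)** Let $W$ be a compact set of unit vectors with width $\omega=\mathbb E\max_{\xi\in W}\langle g,\xi\rangle$. Each of the following holds with probability at least $1-e^{-t^2/2}$:

$$\min_{\xi\in W}|Z\xi|\ge\sqrt{n-1}-\omega-t,\qquad\min_{|\nu|=1}\max_{\xi\in W}\langle\nu,Z\xi\rangle\ge\omega-\sqrt n-t.$$

**(G3)** For $g\in\mathbb R^n$, we have $\mathbb P(|g|>\sqrt n+t)\le e^{-t^2/2}$ and $\mathbb P(|g|^2/n\notin[\frac12,2])\le2e^{-n/12}$.

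### A. Proof of Lemma 1

Let $z=(d_k(A)-\sqrt{|A|+1})_+$. By (G1),

$$\mathbb Ee^{z^2/4}\le1+\int_0^\infty te^{-t^2/4}\,dt=3.$$

Since $d_k(A)^2\le2(|A|+1)+2z^2$, it follows that $\mathbb Ee^{d_k(A)^2/8}\le4e^{|A|/4}$. The tasks are independent, so

$$\mathbb E\sum_T\exp\Big(\frac18\sum_{k\in K}d_k(T_k)^2-c(T)\Big)\le4^{|K|}Q.$$

Markov's inequality finishes the proof. ∎

### B. Proof of Proposition 1

Write $S$ for $S^K$, and let $\widehat T$ be the support of a minimizer $\widehat\Theta$. Let $r_k=y_k-X_k\widehat\theta_k$. By optimality there are vectors $\nu_k$ with $|\nu_k|\le1$ and $\langle\nu_k,r_k\rangle=|r_k|$ such that the matrix $U$ with columns $u_k=X_k^\top\nu_k$ attains the maximum defining $\|\widehat\Theta\|_\Psi$.

**Step 1: properties of $U$.** We claim that

$$u_{jk}\widehat\theta_{jk}\ge0,\qquad\|U_S\|_F^2\le\Psi(S),\qquad\|U_{\widehat T}\|_F^2=\Psi(\widehat T).\tag{7}$$

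The first holds because sign changes preserve the constraints on $U$. The second is one of those constraints.

For the third, note that $U_{\widehat T}$ is also a maximizer. Put $q(T)=\|U_{T\cap\widehat T}\|_F^2$, and call $T$ tight if $q(T)=\Psi(T)$. Every entry of $\widehat T$ lies in a tight set, since otherwise that entry of $U_{\widehat T}$ could be enlarged. Unions of tight sets are tight, because $q$ is additive, $q\le\Psi$, and $\Psi$ is submodular. Hence some tight $T$ contains $\widehat T$, and $q(\widehat T)=q(T)=\Psi(T)\ge\Psi(\widehat T)$.

**Step 2: linearizing $u_k$.** Let $\rho_k^2=\|\Delta_k\|_k^2+\sigma_k^2$ and $h_k=\sqrt{n_k}\,\Delta_k/\rho_k$, with $h_k=0$ if $\rho_k=0$. Then $\mathcal E=\sum_k\|h_k\|_k^2$. Put

$$A_k=\widehat T_k\cup S_k,\qquad d_k=d_k(A_k),\qquad D^2=\sum_kd_k^2.$$

We claim that, if $\rho_k>0$, every $v$ supported on $A_k$ satisfies

$$|\langle u_k+\Sigma_kh_k,v\rangle|\le7d_k\|v\|_k.\tag{8}$$

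Drop the index $k$, and let $Z=Z_k(A_k)$. Define

$$\xi=(-\Sigma_{AA}^{1/2}\Delta_A,\ \sigma)/\rho,\qquad\xi'=(\Sigma_{AA}^{1/2}v_A,\ 0).$$

Then $|\xi|=1$, $r=\rho Z\xi$, and $\langle u+\Sigma h,v\rangle=\langle Z^\top\nu-\sqrt n\,\xi,\ \xi'\rangle$. It suffices to show that $|Z^\top\nu-\sqrt n\,\xi|\le7d$.

If $d\ge\sqrt n/2$, the left side is at most $2\sqrt n+d\le5d$.

If $d<\sqrt n/2$, then $a=|Z\xi|$ is positive and $\nu=Z\xi/a$. Both $a$ and the square root $a'$ of any eigenvalue of $Z^\top Z$ lie in $[\sqrt n-d,\sqrt n+d]$. Therefore

$$\big|a'^2/a-\sqrt n\big|\le(a'/a)\,|a'-a|+|a'-\sqrt n|\le3\cdot2d+d.$$

So $Z^\top Z/a-\sqrt n\,I$ has operator norm at most $7d$, which proves (8).

**Step 3: the error.** Apply (8) with $v=h_k$ and sum over $k$. Outside $S$, the entry $h_{jk}$ is a nonnegative multiple of $\widehat\theta_{jk}$, so $u_{jk}h_{jk}\ge0$ by (7). Using $\sum_k|h_k|^2\le\kappa\mathcal E$, we get

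$$\mathcal E\le-\sum_{(j,k)\in S}u_{jk}h_{jk}+7D\sqrt{\mathcal E}\le\sqrt{\Psi(S)}\sqrt{\kappa\mathcal E}+7D\sqrt{\mathcal E}.$$

Thus

$$\sqrt{\mathcal E}\le\sqrt{\kappa\Psi(S)}+7D.\tag{9}$$

**Step 4: the estimated support.** Apply (8) with $v$ equal to the restriction of $u_k$ to $\widehat T_k\setminus S_k$. This set is empty if $\rho_k=0$. Since $\|v\|_k\le|v|$, we obtain $|v|\le\|h_k\|_k+7d_k$. With (7) and (9),

$$\sqrt{\Psi(\widehat T)}\le\sqrt{\Psi(S)}+\sqrt{\mathcal E}+7D\le2\sqrt{\kappa\Psi(S)}+14D.$$

Now apply the hypothesis to $\widehat T\cup S$. As $\Psi$ is subadditive and $14\eta\le1/2$,

$$D\le\eta\sqrt{\Psi(\widehat T)}+\eta\sqrt{\Psi(S)}+\sqrt b\le3\eta\sqrt{\kappa\Psi(S)}+D/2+\sqrt b.$$

Hence $D\le6\eta\sqrt{\kappa\Psi(S)}+2\sqrt b$. Substituting in (9) gives the result. ∎

### C. Proofs of Theorem 1 and Corollary 1

Take $c(T)=\sum_j\min\{(1+\log(pm))\,t_j(T),\ m+\log p\}$. The sum in Lemma 1 factors over rows, and each factor is at most

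$$\Big(1+\frac1{pm}\Big)^m+\frac{2^me^{m/4-m}}p\le e^{1/p}+\frac1p\le e^{2/p}.$$

So we may take $Q=e^2$. Since $8\cdot28^2\le80^2$, we have $8c\le\Psi/28^2$. Proposition 1 therefore applies with $\eta=1/28$ and $b=8\log(4^me^2/\delta)$. Finally, $\Psi(S)\le\lambda_1^2s+\lambda_2^2s_{\mathcal G}$. This proves the theorem.

For the corollary, all but $\zeta m$ of the fractions in $\mathcal E$ are at most $M/(\zeta mn)\le1/2$. If a fraction equals $x\le1/2$, then $\|\Delta_k\|_k^2=\sigma^2x/(1-x)\le2\sigma^2x$. ∎

### D. Proof of Theorem 2

Write $s=s_1$, $\Lambda=s\log(p/s)$ and $\varepsilon'=\varepsilon/24$. Let $V$ be the set of vectors with exactly $s$ nonzero entries, each $\pm1$. Then $\operatorname{conv}V=\{v:\|v\|_\infty\le1,\ \|v\|_1\le s\}$. Write $[v]$ for the matrix with first column $v$ and all other columns zero.

**Step 1: the signal.** Put $R'=R+\|\Theta^0\|_F$, and choose $\varrho>\max\{R'/\varepsilon',\sqrt s\,R'\}$. Take a sublevel set $\{f\le f_0\}$ that contains the ball of radius $\varrho$ about the origin, and let $\gamma$ be its gauge. Then $\gamma$ is sublinear and $1/\varrho$-Lipschitz, and $\gamma(\Theta)\le1$ if and only if $f(\Theta)\le f_0$.

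Let $v$ maximize $\gamma([v])$ over $V$. The maximum is positive. Otherwise $f([\cdot])$ would be convex and bounded above on $\mathbb R^p$, hence constant.

Put $a=(1+\varepsilon')/\gamma([v])$, so that $a\ge\varrho/\sqrt s>R'$. Permute the rows of $\Theta^0$ so that its first column has the support of $v$, and replace that column by $av$. This defines $\Theta^*$, which does not depend on the data.

**Step 2: a cheaper vector with the same fit.** Let $q=\lceil\varepsilon'^{-2}\rceil$. Let $W\subseteq\operatorname{conv}V$ consist of the vectors with exactly $qs$ nonzero entries, each $\pm1/q$. They have norm $\sqrt{s/q}\le\varepsilon'\sqrt s$. Splitting the coordinates into $qs$ blocks gives

$$\mathbb E\max_{w\in W}\langle g,w\rangle\ge s\,\mathbb E\max_{i\le\lfloor p/(qs)\rfloor}|g_i|\ge(1-\varepsilon')\sqrt{2s\Lambda}$$

when $C_\varepsilon$ is large enough. Apply (G2) with $t=\sqrt{2\Lambda}$, and use $n_1\le2\Lambda$. With probability at least $1-e^{-\Lambda}$, the set $X_1\operatorname{conv}W$ contains the centered ball of radius $(1-3\varepsilon')\sqrt{2s\Lambda}$.

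By (G3), with probability at least $1-e^{-\varepsilon'^2\Lambda}$,

$$|X_1v|\le(1-\varepsilon/4+\varepsilon')\sqrt{2s\Lambda}\le(1-2\varepsilon')(1-3\varepsilon')\sqrt{2s\Lambda}.$$

On both events there is $v'\in(1-2\varepsilon')\operatorname{conv}V$ with $X_1v'=X_1v$.

**Step 3: conclusion.** Let $\|\Theta-\Theta^*\|_F\le R$, so that $\|\Theta-[av]\|_F\le R'$. The matrix $\Theta'=\Theta+a[v'-v]$ has the same fitted values as $\Theta$. Moreover,

$$\gamma(\Theta)\ge1+\varepsilon'-R'/\varrho>1,\qquad\gamma(\Theta')\le(1+\varepsilon')(1-2\varepsilon')+R'/\varrho\le1.$$

Hence $f(\Theta')\le f_0<f(\Theta)$, and $\Theta$ is not a minimizer for any $\mathcal L$. ∎

### E. Proof of Theorem 3

Set

$$\varepsilon_0=\varepsilon/20,\qquad\lambda=120/\varepsilon_0,\qquad B^2=4(1+1/\varepsilon_0),\qquad\Gamma=12\kappa B.$$

Take $\lambda_0=\lambda$ if $\kappa>1$, and $\lambda_0^2=2(1+\varepsilon_0)$ if $\kappa=1$. Let $C_1=(1+\varepsilon_0)^5\kappa\lambda_0^2$, which is at most $2+\varepsilon$ when $\kappa=1$. The constant $C_2$ is taken sufficiently large. Applying (6) to singletons gives $n_k\ge C_2(|S_k|+\log(2m/\delta))$.

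**Step 1: validation is accurate.** Fix $k$, and consider the modified run in which task $k$ never passes. It produces at most $m$ candidates for task $k$, all independent of that task's validation data. The candidates tested in the actual run are an initial segment of these.

For a fixed candidate, the validation residuals are independent $N(0,\rho_k^2)$, where $\rho_k^2=\|\Delta_k\|_k^2+\sigma_k^2$. By (G3) and a union bound over $m^2$ tests, with probability at least $1-\delta$ every mean squared validation error lies in $[\rho_k^2/2,2\rho_k^2]$. Consequently,

$$k\text{ passes}\ \Rightarrow\ \|\Delta_k\|_k\le B\bar\sigma_k,\qquad k\text{ fails}\ \Rightarrow\ \frac{\|\Delta_k\|_k^2}{\rho_k^2}\ge\frac1{1+\varepsilon_0}.\tag{10}$$

**Step 2: a task that passes is solved exactly.** Let $\theta_k^o$ be least squares on $S_k$. Let $z_k=X_k^\top(y_k-X_k\theta_k^o)/n_k$, which vanishes on $S_k$. With probability at least $1-4\delta$, the following hold for all $k$.

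(a) $|X_kv|\ge\frac12\sqrt{n_k}\,\|v\|_k$ whenever $\|v_{S_k^c}\|_1\le\sqrt{n_k/(32L)}\,\|v\|_k$.

(b) $\|z_k\|_\infty\le\mu_k/2$.

(c) $\|\theta_k^o-\theta_k^*\|_\infty\le\sigma_k\sqrt{8\kappa\log(2|S|/\delta)/n_k}\le\tau_k$.

For (a), the unit vectors $\Sigma_k^{1/2}v$ in question have width at most

$$\sqrt{\kappa|S_k|}+\sqrt{n_k/(32L)}\,\sqrt{2\log(2p)}\le\sqrt{\kappa|S_k|}+\sqrt{n_k}/4.$$

So (G2) gives failure probability at most $\delta/m$ for each task.

For (b), (G3) shows that all oracle residuals have norm at most $2\sigma_k\sqrt{n_k}$, except with probability $\delta$. Each column of $X_k$ outside $S_k$ is a linear combination of the columns in $S_k$, plus a Gaussian vector independent of those columns and of the noise, whose entries have variance at most one. A union bound gives $\|z_k\|_\infty\le2\sigma_k\sqrt{2L/n_k}$ for all $k$, except with a further probability $\delta$.

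For (c), given a design satisfying (a), each coordinate of $\theta_k^o-\theta_k^*$ is a centered Gaussian with variance at most $4\kappa\sigma_k^2/n_k$. A union bound over $S$ costs $\delta$.

Now suppose that task $k$ passes, and let $e=|A\triangle S_k|$ be the number of mistakes in the current set $A$. Initially each mistake forces $|\Delta_{jk}|\ge\tau_k$. By (10),

$$e\le\kappa B^2\bar\sigma_k^2/\tau_k^2\le n_k/(128\kappa L).\tag{11}$$

Consider any $A$ satisfying (11), and let $v=\widetilde\theta-\theta_k^o$. The optimality condition for (5), together with (b), gives

$$\frac{|X_kv|^2}{n_k}\le\langle z_k,v\rangle+\mu_k\|(\theta_k^o)_{A^c}\|_1-\mu_k\|\widetilde\theta_{A^c}\|_1\le\mu_k\|v_{A\triangle S_k}\|_1-\frac{\mu_k}2\|v_{S_k^c}\|_1.$$

Hence $\|v_{S_k^c}\|_1\le2\sqrt{\kappa e}\,\|v\|_k$, so (a) applies and yields $|v|\le4\kappa\mu_k\sqrt e$.

By (c), the entries of $\theta_k^o$ on $S_k$ have magnitude at least $2\tau_k$. The next set therefore has at most $|v|^2/\tau_k^2\le4e/B^2\le e/2$ mistakes. Since $e\le p$ initially, the last set is $S_k$ and the output is $\theta_k^o$.

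In particular, in each round the count $b_j$ equals $b_j(K)$, the number of tasks outside $K$ that use feature $j$.

**Step 3: distortions, uniformly in $K$.** For nonempty $K$, define

$$c_K(T)=\sum_j\big[\phi(b_j(K)+t_j(T))-\phi(b_j(K))\big]+\#\{j\notin J^*:t_j(T)>0\}\,\log p.$$

Let $x=e^{-7/4}|K|/m$. In the sum of Lemma 1, a row $j\in J^*$ with $b=b_j(K)$ contributes the factor

$$\sum_t\binom{|K|}te^{t/4}\prod_{i=1}^t\frac{b+i}{e^2m}\ \le\ \sum_{t\ge0}\binom{b+t}tx^t=(1-x)^{-(b+1)}\le e^{m_j|K|/m}.$$

The last step uses $-\log(1-x)\le|K|/(2m)$ and $b+1\le2m_j$. A row outside $J^*$ contributes at most $1+1/p$. So we may take $Q=e^{1+|K|\bar s}$.

Apply Lemma 1 with failure probability $\delta(2m)^{-|K|}$ and sum over nonempty $K$. With probability at least $1-\delta$, for all $K$ and $T$,

$$\sum_{k\in K}d_k(T_k)^2\le8c_K(T)+C\sum_{k\in K}\ell_k,\tag{12}$$

where $C$ is universal. If $\kappa>1$, then $\Psi_K(T)\ge\lambda^2c_K(T)$ for all $T$. If $\kappa=1$, the same holds for all $T\subseteq J^*\times K$.

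**Step 4: if $\kappa=1$, inactive features never enter.** We use a coupling of the kind in Tropp & Gilbert (2007) and Wainwright (2009). Consider an ideal run in which each fit is restricted to the rows $J^*$ and retired tasks report their true supports.

In each round of this run, choose the vectors $\nu_k$ of Appendix B of least total squared norm. They are independent of the columns $X_{k,j}$ with $j\notin J^*$. Given these vectors, the entries $u_{jk}=\langle X_{k,j},\nu_k\rangle$ of such a row are independent centered Gaussians of variance at most one. Thus

$$\mathbb Ee^{u_{jk}^2/\lambda_0^2}\le G:=(1+1/\varepsilon_0)^{1/2}.$$

For $t\ge1$ we have $\phi(t)\ge2t+\log\binom mt$ and $\phi(t)\ge\log m$. Also $\lambda^2/\lambda_0^2\ge2+\log G$. Hence the probability that, for some $t\ge1$, some $t$ entries of the row have sum of squares at least $\psi(t)$ is at most

$$\sum_{t\ge1}\binom mtG^te^{-\psi(t)/\lambda_0^2}\le\frac\delta{pm}\sum_{t\ge1}e^{-2t}\le\frac\delta{pm}.$$

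So with probability at least $1-\delta$, in every ideal round, all constraints on inactive rows of $U$ hold strictly.

On this event, the objective of the unrestricted program at any $\Theta$ is at least

$$\sum_{k\in K}\langle\nu_k,y_k\rangle+\big(\|\Theta\|_{\Psi_K}-\langle U,\Theta\rangle\big).$$

The bracket is a sum of nonnegative terms, one for each row, and it is positive if an inactive row of $\Theta$ is nonzero. The restricted solution has objective value $\sum_k\langle\nu_k,y_k\rangle$. The restricted and unrestricted programs therefore have the same minimizers.

By Step 2 and induction on the rounds, the actual and ideal runs coincide. We may thus apply Proposition 1 with $J^*$ as the set of features.

**Step 5: progress.** In both cases, (12) lets us apply Proposition 1 in each round with $\eta=\sqrt8/\lambda\le\varepsilon_0/42$. It gives

$$\mathcal E\le(1+\varepsilon_0)^3\kappa\,\Psi_K(S^K)+\frac{C}{\varepsilon_0}\sum_{k\in K}\ell_k$$

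for a universal $C$.

The increments of $\phi$ decrease, and the first $m_j$ of them average at most $3+\log(m/m_j)$. Any final segment of those $m_j$ increments has at most the same average. The term $\lambda_0^2\log(p/\delta)$ is charged for exactly $N(K)$ features. Hence

$$\Psi_K(S^K)\le\lambda_0^2N(K)\log(p/\delta)+3\lambda^2\sum_{k\in K}\ell_k.$$

For $C_2$ large enough, (6) now gives $\mathcal E\le n(K)/(1+\varepsilon_0)^2$. By (10), the set $K'$ of tasks that fail satisfies

$$n(K')\le(1+\varepsilon_0)\,\mathcal E\le n(K)/(1+\varepsilon_0).$$

So each round retires at least one task, and the number of rounds is as claimed. Claims 2 and 3 follow from Step 2. The failure probabilities add up to at most $7\delta$. ∎

### F. Proof of Proposition 2

Let $\mathcal F$ be a family of patterns that agree outside the tasks in $K$ and have at most $n(K)$ entries in those tasks. Draw $S'$ uniformly from $\mathcal F$. Since the Gaussian maximizes entropy for a given variance, the mutual information between $S'$ and the data is at most

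$$\sum_{k\in K}\frac{n_k}2\log\Big(1+\frac{9\Gamma^2L\,\mathbb E|S_k'|}{n_k}\Big)\le\frac{n(K)}2\log(1+9\Gamma^2L),$$

where the inequality is Jensen's. By Fano's inequality, success with probability $1/2$ requires information at least $\frac12\log|\mathcal F|-\log2$.

For part 1, assume $N=N(K)\ge1$. Move the $N$ rows used only by $K$ to arbitrary positions not occupied by the other active rows. This gives

$$|\mathcal F|\ge\binom{p-|J^*|+N}N\ge(p/|J^*|)^N.$$

For part 2, take $K=[m]$ and all $\prod_j\binom m{m_j}$ patterns with the given row counts. ∎
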